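# The Confounding Needed to Realize a Causal Model by Stable Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural causal model (SCM) with feedback is often read as the equilibrium of a dynamical system. Bongers, Blom and Mooij justified this reading for linear SCMs that satisfy a determinant condition, and speculated that their result extends to higher-order and nonlinear systems. We determine what this extension costs in causal structure. We consider smooth unconfounded SCMs on $d$ real variables whose Jacobians are bounded and satisfy the determinant condition, uniformly in the state and locally uniformly in the noise. The dynamics are explicit $C^1$ equations of any positive order for the same variables, in which a variable responds to the values of the others but not to their derivatives. We show that (i) for every $d\ge4$, some such SCM forces all stable dynamics to contain at least $\lfloor (d-1)^2/4\rfloor$ edges from the noise of one variable to another variable; (ii) this many edges always suffice, at first order, for global convergence under every constant perfect intervention; (iii) SCMs of bounded degree can force nearly half of all pairs of variables to be confounded; (iv) if variables may also respond to first derivatives, stable second-order dynamics without confounding always exist. The lower bounds use unbounded noise, but require convergence only in the absence of interventions and from a set of initial states of positive measure.

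## 1 Introduction

Systems with feedback, such as markets and regulatory networks, are frequently observed only at equilibrium. An SCM describes such a system by one equation per variable. It is called unconfounded if each equation has its own independent noise. This is usually understood as a statement about the underlying system: each component is driven by its parents and by disturbances private to it.

Structural dynamical causal models (SDCMs), introduced by Bongers, Blom and Mooij [3], make it possible to examine this interpretation. An SDCM assigns a differential equation to each variable, and setting all derivatives to zero gives an SCM. Section 4.6 of [3] studies the converse. If all principal minors of $\mathrm{Id}-B$ are positive, then the linear SCM $X=BX+E$ is the equilibrium of an SDCM
$$X=BX-\Lambda X'+E,\qquad \Lambda \text{ diagonal and invertible},$$
whose solutions converge under every constant perfect intervention. This SDCM has no edges between variables beyond those of the SCM. The authors speculate that the result extends to higher-order and nonlinear systems.

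In this work, we show that the graph cannot be preserved in such an extension, unless variables respond to each other's derivatives. Stability can force the noise of one variable to control the *speed* of many others. The resulting confounding leaves no trace in the equilibrium equations, and we determine its worst-case amount.

**Related work.** The passage from differential equations to SCMs was studied in [14] and generalized in [3]. The linear realization theorem rests on the diagonal stabilization results of Fisher and Fuller [6] and of Locatelli and Schiavoni [13]. Su, Bao and Lee [18] use singular perturbations to give a sufficient condition in a related nonlinear control problem.

The closest impossibility results concern the information needed for adjustment processes. Saari and Simon [16] bound the information required by price mechanisms. Hart and Mas-Colell [8] show that uncoupled first-order dynamics cannot always reach a Nash equilibrium. Toonsi and Shamma [19, 20] prove limitations of higher-order uncoupled dynamics, including two games that cannot be stabilized simultaneously. Derivative action is known to circumvent the first-order obstruction [17]. Farokhi, Langbort and Johansson [5] relate control performance to a graph recording which parts of the model each controller may know. Our lower bounds count the dependencies required for stability itself, at every order, for models to which the Fisher–Fuller theorem applies at every point. The bidirected edges derived in [4] have a different source, namely fluctuations in a loop already assumed to be stable.

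**Contributions.** Call an edge $E_j\to X_i$ with $i\ne j$ a *cross edge*. For the *admissible* SCMs and *value-coupled* realizations defined in Section 2, we prove that the worst-case number of cross edges needed for stability is exactly
$$t_d:=\lfloor (d-1)^2/4\rfloor\qquad(d\ge4).$$
The lower bound holds at every positive order (Theorem 3.7), and first-order dynamics attain it (Theorem 4.3). Asymptotically, half of all pairs of variables must be confounded. Nearly the same holds for SCMs of large constant degree (Theorem 3.8). The restriction to value coupling cannot be dropped (Theorem 4.4).

The number $t_d$ is the number of edges in two disjoint cliques of nearly equal size, as in Mantel's theorem. It arises because a feedback loop with high gain tolerates two slowest variables, but not three.

**Outline.** Section 2 fixes the definitions. Section 3 gives the lower bounds and Section 4 the constructions. Section 5 discusses their scope. All proofs are in Appendix A.

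## 2 Preliminaries

### 2.1 Structural causal models

We consider unconfounded SCMs $\mathcal M$ with structural equations
$$X_i=f_i(X,E_i),\qquad i\in\{1,\dots,d\}.$$
The $X_i$ are real, the $f_i$ are smooth, and the $E_i$ are independent random vectors with full support, for example standard Gaussian. Write $A(x,e):=\mathrm{Id}-D_xf(x,e)$.

**Definition 2.1 (Admissible SCM).** We call $\mathcal M$ *admissible* if there is a nondecreasing function $L\ge1$ with the following property. For all $x$, and all $e$ with $\max_i|e_i|\le r$, the entries of $A(x,e)$ have absolute value at most $L(r)$, and its principal minors are at least $1/L(r)$.

For linear SCMs with $A_{ii}=1$, this is the determinant condition of [3].

We use Hadamard's theorem: a $C^1$ map $\mathbb R^n\to\mathbb R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. With Cramer's rule, it shows that in an admissible SCM the equations of any subset $I$ have a unique solution $x_I=\zeta_I(x_{\setminus I})$, which is Lipschitz in $x_{\setminus I}$. Thus admissible SCMs are *simple* in the terminology of [3].

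### 2.2 Realizations and their graphs

Let $\bar X^{(n)}$ collect the derivatives $X_i^{(k)}$ with $0\le k\le n_i$. The exogenous variables are constant in time.

**Definition 2.2 (Realization).** A *realization* of $\mathcal M$ is an SDCM $X_i=F_i(\bar X^{(n)},E)$ on the same variables, with all $n_i\ge1$ and $F$ of class $C^1$, such that:

1. $F$ reduces to $f$ when all derivatives are set to zero;
2. the $i$th equation is equivalent to $X_i^{(n_i)}=g_i(\bar X^{(n-1)},E)$ for a $C^1$ function $g_i$.

It is *value-coupled* if no $g_i$ depends on a derivative of a variable $X_j$ with $j\ne i$.

Value coupling is Assumption 2 of [3], with all variables of positive order. Every first-order realization is value-coupled. Note that $g_i$ may depend on all of $X$ and $E$.

As in [3], the augmented graph has an edge $E_j\to X_i$ if $g_i$ depends on $e_j$. Two variables are *confounded*, and joined by a bidirected edge, if they share an exogenous parent. In all our examples $E_j$ is a parent of $X_j$, so a cross edge $E_j\to X_i$ confounds $X_i$ and $X_j$.

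### 2.3 Stability

A solution *equilibrates* if it exists for all $t\ge0$ and $\bar X^{(n)}(t)$ converges. Its derivatives then tend to zero, and its limit solves the structural equations [3, Sections 4.1–4.3].

**Definition 2.3 (Stability).** A realization is *stable* if its solution equilibrates for every value of $E$, every constant perfect intervention, and every initial state of the remaining variables. It is *weakly stable* if, without intervention and for almost every value of $E$, the initial states whose solutions equilibrate have positive Lebesgue measure.

The lower bounds assume only weak stability, and the constructions achieve stability.

## 3 Confounding forced by stability

In this section, we first analyze a single feedback loop. We then build SCMs that contain many loops without interference between them.

### 3.1 Feedback loops

In this subsection, $\mathcal M$ need not be admissible. We assume only that it has a unique solution $x^*(e)$, which is continuous in $e$.

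**Definition 3.1 (Tunable cycle).** A directed cycle $C$ of length at least four is *tunable* if there is a continuous map $b\mapsto e(b)$ on $[0,\infty)^C$ such that, at $(x^*(e(b)),e(b))$:

1. the nonzero entries of $D_xf$ correspond to the edges of $C$;
2. their product is $-K(b)$, where $K(b)\to\infty$ as $|b|\to\infty$.

It is *privately tunable* if, moreover, $x^*(e(b))$ is constant, $e_i(b)$ depends only on $b_i$ for $i\in C$, and $e_i(b)$ is constant for $i\notin C$.

Given a value-coupled realization, evaluate the polynomial
$$P_i(s):=s^{n_i}-\sum_{k<n_i}\frac{\partial g_i}{\partial x_i^{(k)}}\,s^k$$
at the rest state belonging to $e(b)$. The *time scale* $\sigma_i(b)$ is the reciprocal of the smallest modulus of a zero of $P_i$. Let $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$ be the ordered time scales of the nodes of $C$.

**Lemma 3.2 (At most two slowest variables).** *For a tunable cycle and a weakly stable value-coupled realization, the $\sigma_i$ are finite, positive and continuous, and*
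$$\sigma_{(3)}(b)/\sigma_{(1)}(b)\to0\qquad\text{as }|b|\to\infty. \tag{1}$$

For $i,j\in C$, say that $i$ *sees* $j$ if $i=j$ or $\sigma_i$ depends on $b_j$. If $C$ is privately tunable and $i$ sees $j\ne i$, then $E_j\to X_i$ is a cross edge. Continuity prevents the variables from satisfying (1) while seeing little of each other.

**Proposition 3.3.** *Under the assumptions of Lemma 3.2, let $C$ have length $m$.*

1. *If $m=4$, there are at least two ordered pairs $i\ne j$ such that $i$ sees $j$.*
2. *Some node of $C$ sees, or is seen by, at least $m/2-1$ nodes of $C$, itself included.*

In the next two examples, $d\ge4$, indices are taken modulo $d$, $\varepsilon_1=-1$, and $\varepsilon_i=1$ for $i\ne1$.

**Example 3.4 (A linear loop with random coefficients).** Let
$$X_i=\varepsilon_i(1+E_{i2}^2)X_{i-1}+E_{i1}.$$
The proper principal minors of $A$ equal $1$, and $\det A=1+\prod_i(1+e_{i2}^2)$. Hence the SCM is admissible, and the theorem of [3] applies for each fixed value of the coefficients. The loop is privately tunable through $e_i(b)=(0,b_i)$. Already for $d=4$, every weakly stable value-coupled realization is therefore confounded. In general, some variable is confounded with at least $d/2-2$ others.

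**Example 3.5 (A polynomial loop with additive noise).** Let
$$X_i=\varepsilon_i(X_{i-1}+X_{i-1}^3)+E_i.$$
Composition around the loop is decreasing, so the SCM is simple, and all principal minors of $A$ are at least $1$. Choosing $e(b)$ so that $x^*=b$ makes the loop tunable.

Suppose that in a weakly stable value-coupled realization each variable is adjacent, by directed or bidirected edges, to at most $D$ others. If $i$ sees $j$, then $i$ is equal or adjacent to $j$ or $j+1$. Proposition 3.3 gives $2(D+1)\ge d/2-1$. For $d\ge15$, no such realization has the graph of the SCM, in which $D=2$.

### 3.2 Lower bounds

Let $G$ be a directed graph on $\{1,\dots,d\}$. Enumerate its directed cycles of length at least four as $C_1,C_2,\dots$. Write $\pi_q(i)$ for the predecessor of $i$ on $C_q$, and choose signs $\varepsilon_{qi}$ with $\prod_{i\in C_q}\varepsilon_{qi}=-1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. Fix a smooth nondecreasing $\psi$ with $\psi(0)=0$ and $\psi'(0)=1$, such that $\psi'$ is supported in $(-\frac12,\frac12)$ and $\sup|\psi|\cdot\sup|\chi'|\le\frac12$. Define $\mathcal M_G$, with $E_i$ standard Gaussian in $\mathbb R^2$, by
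$$f_i(x,e_i):=e_{i1}+\sum_{q:\,i\in C_q}\varepsilon_{qi}\,\chi(x_i-q)\,\psi\big((1+e_{i2}^2)(x_{\pi_q(i)}-q)\big).$$
An edge of $C_q$ acts only when both of its endpoints have values near $q$.

**Proposition 3.6.** *The SCM $\mathcal M_G$ is admissible, has no self-cycles, and its graph is a subgraph of $G$. Every $C_q$ is privately tunable.*

Taking $G$ complete gives the main lower bound.

**Theorem 3.7.** *For every $d\ge4$ there is an admissible SCM on $d$ variables such that every weakly stable value-coupled realization, of any order, has at least $t_d$ cross edges and at least $(d-3)(d-4)/4$ confounded pairs.*

Sparsity of the SCM offers almost no protection.

**Theorem 3.8.** *For every even $\Delta\ge100$ and all sufficiently large $d$, there is an admissible SCM on $d$ variables, each adjacent to at most $\Delta$ others, such that every weakly stable value-coupled realization, of any order, has at least*
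$$\Big(1-\frac9{\sqrt\Delta}\Big)^2\,\frac{d^2}4$$
*confounded pairs.*

## 4 Constructing stable realizations

In this section, we show that Theorem 3.7 is sharp and that it needs value coupling.

### 4.1 Separating time scales

The Fisher–Fuller construction gives each variable its own time scale. To attain $t_d$, we must allow two variables to share one. For this we need a uniform version of the planar Markus–Yamabe theorem. Its proof adapts the area contraction argument of Olech [15].

**Lemma 4.1.** *For $0<\mu\le1\le M$ there is $T>0$ with the following property. Every $C^1$ vector field $V$ on $\mathbb R^2$ with $\|DV\|\le M$, $\operatorname{tr}DV\le-\mu$ and $\det DV\ge\mu$ has a unique zero $y^*$, and its flow satisfies $|\varphi_T(y)-y^*|\le\frac12|y-y^*|$ for all $y$.*

Now suppress $e$, and consider equations
$$\tau_ix_i'=f_i(x)-x_i,\qquad i\in I, \tag{2}$$
where $x\in\mathbb R^N$, $\tau_i>0$, and $w:=x_{\setminus I}$ is an input.

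Call $I$ *$L$-regular* if the rows of $\mathrm{Id}-Df$ indexed by $I$ have entries bounded by $L$, and its principal minors within $I$ are at least $1/L$, everywhere. Say that such a set has *lag at most $H$* if, for all $C^1$ inputs, all solutions and all $t\ge0$,
$$\int_0^t|x_I-\zeta_I(w)|\le H\Big(|x_I(0)-\zeta_I(w(0))|+\int_0^t|w'|\Big).$$
The empty set has lag at most $H$ for every $H>0$.

Finite lag implies convergence whenever $\int_0^\infty|w'|<\infty$. Indeed, $|x_I'|$ is bounded by a multiple of the integrable function $|x_I-\zeta_I(w)|$. Hence $x_I$ converges, this function tends to zero, and $x_I'\to0$.

**Lemma 4.2 (Adding one or two slow variables).** *For each $N$ there is a function $a(L,R)\ge1$, nondecreasing in both arguments, with the following property. Let $I$ and $J$ be disjoint, with $1\le|J|\le2$ and $I\cup J$ being $L$-regular. Suppose that $I$ has lag at most $H$, and that $\tau:=\min_{j\in J}\tau_j$ satisfies*
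$$\max_{j\in J}\tau_j\le R\tau,\qquad \tau\ge a(L,R)H.$$
*Then $I\cup J$ has lag at most $a(L,R)\tau$.*

### 4.2 First-order realizations

We arrange the odd and the even variables in two separate hierarchies. Among any three variables, two belong to the same hierarchy and have widely separated time scales.

**Theorem 4.3.** *Every admissible SCM has a stable realization*
$$X_i=f_i(X,E_i)-\tau_i(E)X_i',$$
*where $\tau_i$ is smooth and positive, and depends only on those $E_j$ with $j\le i$ and $j\equiv i \pmod 2$. It has at most*
$$\binom{\lceil d/2\rceil}2+\binom{\lfloor d/2\rfloor}2=t_d$$
*cross edges, and at most $t_d$ confounded pairs.*

### 4.3 Realizations with derivative coupling

The lower bounds exploit the fact that a time scale must vary continuously with the noise. With derivative coupling, a variable can instead mix two fixed time scales with varying weights.

**Theorem 4.4.** *Every admissible SCM has a stable second-order realization without cross edges. Its $i$th equation involves only $E_i$, $X_i$, $X_i'$, $X_i''$, and the values and first derivatives of the variables on which $f_i$ depends.*

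For the SCM of Theorem 3.7, the least order of a stable realization without cross edges is therefore exactly two.

## 5 Discussion

For admissible SCMs, the speculation of [3] has a precise answer. Stable realizations always exist, but in the worst case they need either derivative coupling or $t_d$ cross edges.

Equilibration cannot create edges [3, Section 4.4]. Theorem 3.8 shows that it can erase quadratically many from *every* weakly stable value-coupled realization of a sparse SCM. The absence of confounding at equilibrium should therefore not be transferred to the dynamics without further assumptions.

The lower bounds concern $C^1$ realizations on the given variables, all of positive order. We make no claim about additional latent processes or merely continuous mechanisms. Unbounded noise is necessary for admissible SCMs: if $E$ is bounded, replacing each $\ell_i$ by a constant upper bound in the proof of Theorem 4.3 gives constant $\tau_i$.

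The worst-case number of cross edges is exact, whereas that of confounded pairs is determined up to $O(d)$. It would be interesting to find the corresponding numbers for each fixed graph.

## Appendix A Proofs

**Proof of Lemma 3.2.** Write the realization as a first-order system $z'=h(z,e)$. Every equilibrating solution converges to the rest state determined by $x^*(e)$.

*Step 1: no eigenvalue at a rest state has positive real part.* We use the following consequence of the center-stable manifold theorem [12, Theorem 2]. Let $\Phi$ be a $C^1$ self-map of Euclidean space with nowhere vanishing Jacobian determinant. The points whose iterates converge to a fixed point at which $D\Phi$ has an eigenvalue of modulus greater than one form a Lebesgue null set.

Apply this to the time-one map of $h/(1+|h|^2)$, which has the same orbits and the same linearization at rest as $h$. Weak stability then excludes eigenvalues with positive real part for almost every $e$. The set of exceptional $e$ is open and $E$ has full support, so this set is empty.

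*Step 2: the characteristic polynomial.* The function $x_i-F_i$ vanishes on the graph of $g_i$. Differentiating this identity in $x_j$ at the rest state gives
$$A_{ij}+c_i\,\frac{\partial g_i}{\partial x_j}=0,\qquad c_i:=-\frac{\partial F_i}{\partial x_i^{(n_i)}}.$$
At $e(b)$ we have $A_{ii}=1$, so $c_iP_i(0)=1$. In particular $P_i(0)\ne0$. Since $P_i$ is monic with continuous coefficients, $\sigma_i$ is finite, positive and continuous.

Put $p_i:=c_iP_i$ and $Q:=\prod_{i\in C}p_i$. Up to a nonzero factor, the characteristic polynomial of the linearization is
$$\det\big(\operatorname{diag}(p_i)-D_xf\big)=(Q+K)\prod_{i\notin C}p_i.$$
Thus $Q(0)=1$, the degree of $Q$ is independent of $b$, and $Q+K$ has no zero with positive real part.

*Step 3: a limit argument.* This is a uniform form of the root-locus rule that three excess poles are unstable at high gain. Suppose that (1) fails along a sequence with $|b|\to\infty$. Rescale $s$ so that the smallest modulus of a zero of $Q$ is $1$. Then the coefficients of $Q$ are bounded, and at least three of its zeros stay bounded.

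Choose $\lambda>0$ so that the largest coefficient of $(Q(\lambda s)-1)/K$ has modulus $1$. Since $K\to\infty$, we have $\lambda\to\infty$. Along a subsequence, $Q(\lambda s)/K$ converges to a polynomial $r\ne0$. Three zeros of $Q(\lambda s)$ tend to $0$, so $s^3$ divides $r$ by Hurwitz's theorem. By the same theorem, $1+r$ has no zero with positive real part. Hence
$$1+r(s)=\prod_k(1+y_ks),\qquad y_k\ne0,\quad \operatorname{Re}y_k\ge0,$$
and the product is nonempty. The coefficients of $s$ and $s^2$ vanish, so $\sum y_k=\sum y_k^2=0$. The first equality makes every $y_k$ purely imaginary, which contradicts the second. ∎

**Proof of Proposition 3.3.** *Part 1.* Suppose that there is at most one such pair. Then there is a node $j$ such that no node sees anything other than itself and $j$. Set $b_j=0$. Now $\sigma_j$ is constant, and each other $\sigma_i$ is a function of $b_i$ alone.

Let one $b_i$ tend to infinity, with the other coordinates zero. Three time scales remain constant, so (1) forces $\sigma_i\to\infty$. By the intermediate value theorem, for every large $\lambda$ we can choose the three coordinates $b_i$, $i\ne j$, so that all three $\sigma_i$ equal $\lambda$. Continuity gives $|b|\to\infty$ as $\lambda\to\infty$. But $\sigma_{(3)}=\sigma_{(1)}$ at these points, contradicting (1).

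*Part 2.* Suppose that each node sees, and is seen by, fewer than $m/2-1$ nodes. On the simplex $\Sigma:=\{b\ge0:\sum_ib_i=\lambda\}$, whose vertices are indexed by $C$, define the open cover
$$U_i:=\{b\in\Sigma:\sigma_i(b)>\sigma_{(1)}(b)/2\}.$$
For large $\lambda$, no point belongs to three of these sets, by (1).

For any $j,k$, at least three nodes see neither $j$ nor $k$. On the edge of $\Sigma$ between these vertices, we therefore have $\sigma_{(3)}\ge\min_i\sigma_i(0)$. For large $\lambda$, (1) gives
$$\sigma_{(1)}>2\max_i\sigma_i(0)\qquad\text{on all edges of }\Sigma.$$
Let $Z_i$ be the union of the edges both of whose endpoints are not seen by $i$. On $Z_i$ we have $\sigma_i=\sigma_i(0)$, so $Z_i\cap U_i=\emptyset$. Each $Z_i$ is path connected and contains more than $m/2$ vertices. Hence the $Z_i$ intersect pairwise.

We finish with the argument behind the one-dimensional topological centerpoint theorem (compare [9]). A partition of unity $(\phi_i)$ subordinate to $(U_i)$ maps $\Sigma$ into the one-skeleton of the standard simplex. Since $\Sigma$ is convex, this map lifts to the universal cover of that graph, which is a tree. The images of the $Z_i$ are pairwise intersecting path-connected subsets of the tree. By the Helly property of trees, they have a common point. Some coordinate $i$ of its projection is positive. Thus $\phi_i$ is positive somewhere on $Z_i$, contradicting $Z_i\cap U_i=\emptyset$. ∎

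**Proof of Proposition 3.6.** At any $x$, at most one summand of $f_i$ is active. Hence $A_{ii}\in[\frac12,\frac32]$. The $i$th equation can thus be solved uniquely for $x_i$, which is the meaning of having no self-cycle in [3]. The off-diagonal entries of row $i$ are bounded by $(1+e_{i2}^2)\sup\psi'$, and are supported on edges of $G$.

If $A_{ij}\ne0$ with $j\ne i$, then for some $q$ we have $j=\pi_q(i)$, and both $x_i$ and $x_j$ lie within $\frac12$ of $q$. This entry has sign $-\varepsilon_{qi}$. Along a directed cycle of nonzero off-diagonal entries, the value of $q$ cannot change, so the cycle is some $C_q$. If it has length $m$, its contribution to a term in the permutation expansion of a determinant has sign
$$(-1)^{m-1}\prod_{i\in C_q}(-\varepsilon_{qi})=+1.$$
All terms in every principal minor are therefore nonnegative. Each minor is at least the product of its diagonal entries, hence at least $2^{-d}$. This proves admissibility.

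To tune $C_q$, take $e_i=(q,b_i)$ for $i\in C_q$ and $e_i=(q,0)$ otherwise. The solution is $x^*=(q,\dots,q)$. There the only nonzero entries of $D_xf$ are $\varepsilon_{qi}(1+b_i^2)$ on the edges of $C_q$, so $K(b)=\prod_{i\in C_q}(1+b_i^2)$. ∎

**Proof of Theorem 3.7.** Take $\mathcal M_G$ with $G$ complete. Every set of at least four nodes carries a privately tunable cycle through all its nodes. By Proposition 3.3(1), every four-element set spans at least $2=t_4$ cross edges.

We show by induction that every $n$-element set spans at least $t_n$ cross edges, using the averaging argument of [10]. Each cross edge in the set lies in $n-2$ of its $n$ subsets of size $n-1$. The set therefore spans at least $nt_{n-1}/(n-2)$ cross edges. For $n=2k$ this equals $k(k-1)=t_n$. For $n=2k+1\ge5$ it equals
$$k^2-\frac{k}{2k-1}>t_n-1.$$
Integrality completes the induction.

By Proposition 3.3(2), every set of $m\ge4$ nodes contains one that is confounded with at least $m/2-2$ others in the set. Removing such nodes one at a time counts at least
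$$\sum_{m=4}^d\Big(\frac m2-2\Big)=\frac{(d-3)(d-4)}4$$
distinct confounded pairs. ∎

**Proof of Theorem 3.8.** By Friedman's theorem [7], for all large $d$ there is a $\Delta$-regular graph $G$ on $d$ nodes whose nontrivial eigenvalues have modulus at most $2\sqrt\Delta$. Put $k:=\lfloor2d/\sqrt\Delta\rfloor+1$. The expander mixing lemma [1] states that the number of edges between two disjoint $k$-element sets differs from $\Delta k^2/d$ by at most $2\sqrt\Delta\,k$. So any two such sets are joined by an edge. Orient every edge both ways and take $\mathcal M_G$.

Let $U$ be a set of at least $4k$ nodes. We find a long cycle in $U$ by depth-first search, as in [2]. During the search, the stack forms a path, and no edge joins a finished node to an unvisited one. At some moment there are equally many finished and unvisited nodes, and hence fewer than $k$ of each. The path then has at least $|U|-2k+2$ nodes. An edge between its first $k$ and last $k$ nodes closes a cycle of length at least $|U|-4k+4$.

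By Proposition 3.3(2), some node of $U$ is confounded with at least $(|U|-4k)/2$ others in $U$. Removing such nodes one at a time gives at least $(d-4k)^2/4$ confounded pairs. Finally, $4k\le9d/\sqrt\Delta<d$ for large $d$. ∎

**Proof of Lemma 4.1.** By Hadamard's theorem, $V$ has a unique zero, which we take to be $0$. For $\theta\in[0,1]$, put $V_\theta(y):=\theta V(y)-(1-\theta)y$. Its Jacobian has norm at most $M$, trace at most $-\mu$, and determinant
$$\theta^2\det DV-\theta(1-\theta)\operatorname{tr}DV+(1-\theta)^2\ge\mu/2.$$
The inverse Jacobian has norm at most $1/\gamma$, where $\gamma:=\mu/(2M)$. Hadamard's theorem gives $|V_\theta(y)|\ge\gamma|y|$.

Choose $r\in(0,\frac14)$, depending only on $\mu$ and $M$, and a smooth logarithmic cutoff $\theta(y)\in[0,1]$ with
$$\theta=0\text{ for }|y|\le2r,\qquad \theta=1\text{ for }|y|\ge\tfrac12,\qquad |y|\,|\nabla\theta|\le\frac{\mu}{2(M+1)}.$$
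The field $W(y):=V_{\theta(y)}(y)$ equals $-y$ for $|y|\le2r$, and satisfies
$$\|DW\|\le2M,\qquad \operatorname{div}W\le-\mu/2,\qquad |W(y)|\ge\gamma|y|.$$

Let $O$ be the set of points with $|y|>r$ whose $W$-trajectory reaches the circle of radius $r$, and let $S(y)$ be the hitting time. By transversality, $O$ is open and $S$ is $C^1$ on $O$. We bound $\nabla S$ at $y\in O$ with $|y|\le1$.

Along the trajectory $y(t)$, put $v(t):=W(y(t))$. Let $\delta(t)$ solve the variational equation $\delta'=DW\delta$ with $|\delta(0)|=1$. Since $v$ solves the same equation, Liouville's formula gives
$$|\det(v,\delta)|\le2Me^{-\mu t/2}.$$
Write $\delta=\alpha v+\eta$ with $\eta\perp v$. Differentiating $\langle\eta,v\rangle=0$ gives $\alpha'|v|^2=\langle DW\eta,v\rangle+\langle\eta,DWv\rangle$. For $t\le S(y)$ we have $|v|\ge\gamma r$, and therefore
$$|\alpha'|\le\frac{4M|\det(v,\delta)|}{|v|^2}\le\frac{8M^2}{(\gamma r)^2}\,e^{-\mu t/2},\qquad |\alpha(0)|\le\frac1{\gamma r}.$$
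Thus $|\alpha(S(y))|\le S_0$ for a constant $S_0$ depending only on $\mu$ and $M$. At the hitting point $v$ is normal to the circle, so the derivative of $S$ in the direction $\delta(0)$ is $-\alpha(S(y))$. Hence $|\nabla S|\le S_0$.

Follow a radial segment from radius $r$ to radius $1$. Initially it lies in $O$, with $S$ starting from $0$. As long as it stays in $O$, we have $S\le S_0$. By continuity of the flow, the endpoint of any such initial piece also lies in $O$. Since $O$ is open, the whole segment does.

Every $W$-trajectory from the unit circle thus reaches radius $\frac12$ within time $S_0$, and until then it is a $V$-trajectory. The hypotheses are invariant under replacing $V$ by $V(\lambda\,\cdot)/\lambda$. So every $V$-trajectory halves its norm within time $S_0$. Iteration and Grönwall's inequality give
$$|\varphi_t(y)|\le e^{MS_0}\,2^{-\lfloor t/S_0\rfloor}|y|,$$
from which the claim follows. ∎

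**Proof of Lemma 4.2.** We use the standard two-time-scale Lyapunov argument [11, Chapter 11] in integral form. The letter $M$ denotes constants depending only on $N$, $L$ and $R$.

Write $z:=x_I$ and $y:=x_J$, and let $w$ denote the remaining variables. Let $y^*(w)$ be the $J$-component of $\zeta_{I\cup J}(w)$, and put
$$u:=|z-\zeta_I(y,w)|,\qquad v:=|y-y^*(w)|.$$
The solution maps are $M$-Lipschitz. Hence $u+v$ and $|x_{I\cup J}-\zeta_{I\cup J}(w)|$ are within a factor $M$ of each other.

Define the reduced field
$$V_j(y,w):=\frac{\tau}{\tau_j}\big(f_j(\zeta_I(y,w),y,w)-y_j\big),\qquad j\in J.$$
It is $M$-Lipschitz and vanishes at $y^*(w)$. Along solutions, $|\tau y'-V|\le Mu$ and $|V|\le Mv$.

The matrix $-D_yV$ is $\operatorname{diag}(\tau/\tau_j)$ times the Schur complement of $A_{II}$ in $A_{I\cup J,I\cup J}$. The principal minors of this complement are ratios of principal minors of $A$, and are at least $1/M$. If $|J|=2$, Lemma 4.1 therefore applies uniformly in $w$. If $|J|=1$, its conclusion is immediate.

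With the resulting $T$, and with $\varphi^w$ the flow of $V(\cdot,w)$, set
$$\Phi(y,w):=\int_0^T|\varphi^w_s(y)-y^*(w)|\,ds.$$
By Grönwall's inequality, $\Phi$ is $M$-Lipschitz and $0\le\Phi\le Mv$. Its derivative along $V(\cdot,w)$ is $|\varphi_T^w(y)-y^*(w)|-v\le-v/2$. Along a solution of (2) we thus have, almost everywhere,
$$\Phi'\le\frac{-v/2+Mu}{\tau}+M|w'|.$$
Let all integrals run over $[0,t]$, and put $B:=u(0)+v(0)+\int|w'|$. Integrating, and using $\tau|y'|\le M(u+v)$, we obtain
$$\frac1\tau\int v+\int|y'|\le M\Big(B+\frac1\tau\int u\Big). \tag{3}$$
The lag bound for $I$, with input $(y,w)$, now gives
$$\int u\le H\Big(B+\int|y'|\Big)\le MHB+\frac{MH}\tau\int u.$$
If $\tau\ge2MH$, the last term can be absorbed, and $\int u\le\tau B$. Then (3) gives $\int(u+v)\le M\tau B$. Any sufficiently large nondecreasing function $a(L,R)$ therefore has the required property. ∎

**Proof of Theorem 4.3.** Let $L$ be as in Definition 2.1. For $\rho\ge1$, put
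$$\alpha(\rho):=a(L(\rho),1),\qquad \beta(\rho):=a\big(L(\rho),\alpha(\rho)^2\big)\ge\alpha(\rho).$$
Choose a smooth nondecreasing $\Gamma$ with $\Gamma(\rho)\ge\beta(\rho)^3\rho^4$. With $\ell_i:=1+|e_i|^2$ and $\tau_{-1}=\tau_0=0$, define
$$\tau_i:=\Gamma(\ell_i+\tau_{i-2}).$$
Then $\tau_i\ge\Gamma(\ell_i)$, and $\tau_i\ge\Gamma(\tau_j)$ whenever $j<i$ has the same parity as $i$. Row $i$ of $A$ depends on $e$ only through $e_i$, so each set $I$ is $L(\max_{i\in I}\ell_i)$-regular.

Fix $e$. We prove by induction on $|I|$ that every nonempty $I$ has lag at most $\max_{i\in I}\tau_i^2$. Taking $I$ to be the set of variables not intervened on then proves stability.

For $I=\{i\}$, Lemma 4.2 with $H=1$ gives lag at most $\alpha(\ell_i)\tau_i\le\tau_i^2$.

Otherwise, let $k$ and $j$ have the largest and second largest time constants in $I$, and put $I_0:=I\setminus\{j,k\}$. Let $\rho$ be the maximum of all $\ell_i$ with $i\in I$ and all $\tau_i$ with $i\in I_0$. Then $I$ is $L(\rho)$-regular, and $I_0$ has lag at most $\rho^2$. Moreover,
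$$\tau_k\ge\Gamma(\rho).$$
Indeed, $\tau_k\ge\Gamma(\ell_i)$ for every $i\in I$. If $I_0\ne\emptyset$, two of the three slowest variables have the same parity, so also $\tau_k\ge\Gamma(\max_{i\in I_0}\tau_i)$.

Write $\alpha,\beta$ for their values at $\rho$. We apply Lemma 4.2 in three cases.

- If $\tau_j\le\beta\rho^2$, then $I\setminus\{k\}$ has lag at most $\beta^2\rho^4$ by induction. Since $\tau_k\ge\alpha\beta^2\rho^4$, we may add $k$.
- If $\tau_j>\beta\rho^2$ and $\tau_k\ge\alpha^2\tau_j$, we add $j$ to $I_0$, obtaining lag at most $\alpha\tau_j$. We may then add $k$.
- If $\tau_j>\beta\rho^2$ and $\tau_k<\alpha^2\tau_j$, we add $\{j,k\}$ to $I_0$ at once, with $R=\alpha^2$.

In each case $I$ has lag at most $\beta\tau_k\le\tau_k^2$.

Cross edges run only from a smaller to a larger index of the same parity, and confounded variables have the same parity. This gives both counts. ∎

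**Proof of Theorem 4.4.** Put $a_\nu:=a(L(\nu)+2,1)$, using Lemma 4.2 with $N=3d$. Choose $1=T_0<T_1<\cdots$ with $T_\nu\ge a_\nu^2T_{\nu-1}$.

Take a smooth partition of unity $\omega_0+\omega_1=1$ on $[1,\infty)$, such that $\omega_\kappa$ vanishes except within distance $\frac23$ of the integers $k\equiv\kappa\pmod2$. Choose smooth positive functions $\tau_{i\kappa}$ equal to $T_{dk+i}$ on $[k-\frac23,k+\frac23]$ for every such $k\ge1$. Evaluate these functions at $\ell_i=1+|e_i|^2$, and write $\omega_{i\kappa}:=\omega_\kappa(\ell_i)$.

With $\partial=d/dt$, consider the equations
$$(1+\tau_{i0}\partial)(1+\tau_{i1}\partial)X_i=\big(1+(\omega_{i0}\tau_{i1}+\omega_{i1}\tau_{i0})\partial\big)f_i(X,E_i). \tag{4}$$
Moving the derivative terms to the right exhibits (4) as a realization with the stated dependencies. For fixed $e$, its vector field is smooth and has linear growth, so solutions exist for all $t\ge0$.

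Fix $e$, a constant intervention and a solution. For each $i$ not intervened on, let $Z_{i\kappa}$ solve $\tau_{i\kappa}Z_{i\kappa}'=f_i(X,e_i)-Z_{i\kappa}$, and put
$$\eta_i:=X_i-\omega_{i0}Z_{i0}-\omega_{i1}Z_{i1}.$$
By (4), $(1+\tau_{i0}\partial)(1+\tau_{i1}\partial)\eta_i=0$, so $\eta_i$ and $\eta_i'$ decay exponentially. For intervened $i$, put $\eta_i:=X_i$.

Call $Z_{i\kappa}$ *active* if $\omega_{i\kappa}>0$. Substituting for $X$, the active variables solve a system of the form (2) with input $\eta$, and $\int_0^\infty|\eta'|<\infty$. Their time constants are distinct terms of $(T_\nu)$. If an active $Z_{i\kappa}$ has time constant $T_\nu$, then $\ell_i\le\nu$.

Let $S$ be a set of active variables with time constants at most $T_\nu$. By Sylvester's determinant identity, the corresponding principal minor of this system equals
$$\det(\mathrm{Id}-D_xf\cdot\Omega),\qquad \Omega:=\operatorname{diag}\Big(\sum_{\kappa:\,Z_{i\kappa}\in S}\omega_{i\kappa}\Big)_i.$$
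This expression is affine in each diagonal entry of $\Omega$, and these entries lie in $[0,1]$. It is therefore a convex combination of principal minors of $A$ on indices represented in $S$, including the empty minor $1$. Hence it is at least $1/L(\nu)$, and $S$ is $(L(\nu)+2)$-regular.

Add the active variables in order of increasing time constant. Before the variable with time constant $T_\nu$ is added, the lag is at most $a_\nu T_{\nu-1}$. Lemma 4.2 applies and gives lag at most $a_\nu T_\nu$. The full active set thus has finite lag, so its variables converge and their derivatives tend to zero. It follows that $X$ converges and $X'\to0$. By (4), $X''$ converges as well, so the solution equilibrates. ∎
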